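# The Price of Modularity in Hierarchical Constrained Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical bandit systems are often analysed one level at a time: the lower level is any algorithm with a regret guarantee, and that guarantee is added to the regret of the level above. We determine what such a guarantee is worth when rewards and costs are linear in a $d$-dimensional context. Suppose the lower level guarantees regret $C$ over $T$ rounds, and the upper level sees only the reward and its own cost. The best guarantee for the combined system is then $\tilde\Theta(T(C/T)^{\kappa})$, where $\kappa=(d+2)/(2d+2)$. A hierarchy of $H$ interchangeable levels therefore has optimal guarantee $\tilde\Theta(T^{1-\kappa^{H-1}/2})$. The rate worsens to $\tilde\Theta(T^{1-2^{-H}})$ in logarithmic dimension, and already in dimension two when constraints have small margins. Each lower bound uses one fixed low-level algorithm whose code is public. In contrast, if each level sees the actions and observations below it, black-box learners certified on a slightly larger model class compose with $\tilde O(\sqrt T)$ regret at every fixed depth.

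## 1 Introduction

In a contextual bandit, an agent observes a context, takes an action and receives a noisy reward. In many systems the action is assembled in stages. A dispatcher picks a provider, the provider picks a server, and each stage must respect its own cost limit. Baheri [1] proposed hierarchical constrained bandits (HCB) as a model of such systems.

Theorems 1 and 4 of [1] reach $\tilde O(\sqrt T)$ regret by adding a LinUCB bound for the upper level to an assumed bound for an arbitrary no-regret lower level. This step expresses the main appeal of a hierarchy, which is that its parts can be built and certified separately. Three obstacles stand in its way.

1. **Nonlinear values.** The value of a high-level action is a maximum of linear functions. Constraints make it discontinuous.
2. **Selective errors.** A lower level may spend its regret allowance on exactly the contexts in which it is being evaluated.
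3. **Private information.** The upper level may not see what the lower level tried or which costs it observed.

We find the exact polynomial cost of these obstacles, and we show that removing the third removes that cost.

**Related Work.** Without contexts, hiding the lower level's actions is essentially free. Kao, Wei and Subramanian [2] obtain $\tilde O(\sqrt T)$ regret with a black-box follower, and Guo, Wang and Zhu [3] analyse layers of UCB experts. Corralling [4, 5] competes with the best single base algorithm, whereas our upper level must find the best one for each context. Hou [6] studies multi-stage systems with adversarial rewards and no contexts. Zhao et al. [7] observed that a best-responding follower turns a linear problem into a ReLU-type problem for the leader. Their hardness relies on a large leader action set, while we need only three actions per node.

The lower level's shortfall can be viewed as action-dependent corruption, and two known methods then apply. Inverse gap weighting [8, 9] gives regret of order $\sqrt{CT}$; see [10] for a recent corruption analysis. Uncertainty-weighted optimism [11, 12] pays the corruption times an eluder dimension [13], which here gives no better than $T(C/T)^{2/(d+2)}$. Our rate is polynomially better than both in every fixed dimension.

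Our algorithm combines these two methods. It switches between them in the manner of Jia et al. [14] and centres its confidence sets at online forecasts, as in [15]. Our treatment of costs follows [16, 17]. Spherical caps are a known source of hardness for ReLU classes [18], and the parallel body in Lemma 2 goes back to Dudley [19].

**Our Contributions.**

1. We give matching upper and lower bounds for adding one level above black-box learners (Theorems 1 and 2).
2. We deduce the optimal exponent of $T$ at every depth (Theorem 3):

| | $H=1$ | $H=2$ | $H=3$ | general $H$ |
|---|---|---|---|---|
| $d=2$ | $1/2$ | $2/3$ | $7/9$ | $1-\frac12(2/3)^{H-1}$ |
| fixed $d\ge2$ | $1/2$ | $1-\kappa/2$ | $1-\kappa^2/2$ | $1-\kappa^{H-1}/2$ |
| logarithmic $d$, or small margin | $1/2$ | $3/4$ | $7/8$ | $1-2^{-H}$ |

3. We prove that plain optimism restores $\tilde O(\sqrt T)$ when the lower level's play is visible, even if its algorithm is unknown (Theorem 4).

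**Paper Organization.** Section 2 gives the model and the algorithm. Section 3 states and proves the results. Section 4 discusses limitations and open questions.

## 2 Methodology

**Problem Formulation.** Decisions form a complete $K$-ary tree of depth $H$ with $S$ nodes. Contexts lie in the unit ball of $\mathbb R^d$, where $d\ge2$. An *instance* $\theta$ assigns a reward vector $\theta_\ell$ to each leaf and a cost vector $\psi_u$ to each non-root node. All these vectors have norm at most $r\le1/2$, which we call the *radius*.

Playing leaf $\ell$ at context $x$ produces a reward with mean $\mu_\ell(x)=\langle\theta_\ell,x\rangle$. It also produces a cost with mean $\langle\psi_u,x\rangle$ for each node $u$ on the path. The observations are conditionally independent and take values $\pm1$.

A node $u$ of depth $h$ is *feasible* at $x$ if $\langle\psi_u,x\rangle\le\tau_h$, for a known threshold $\tau_h$. Let $V_v(x)$ be the largest $\mu_\ell(x)$ over leaves below $v$ whose path strictly below $v$ is feasible. We write $V$ for the value of the root, and $V^{\theta'}_v$ for values in another instance $\theta'$.

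Fix a known *margin* $\rho\in(0,1/2]$. A context is *admissible* if every internal node has a feasible child and $|\langle\psi_u,x\rangle-\tau_h|\ge\rho$ for all $u$. The *unconstrained* problem has $\tau_h=1$ and $\rho=1/2$, so that all nodes are feasible and all contexts are admissible.

A learner at node $v$ receives a context whenever it is called. It plays a leaf $\ell_t$ below $v$ and observes the reward and the costs below $v$. Its *regret* is $\sum_t(V_v(x_t)-\mu_{\ell_t}(x_t))_+$, summed over its calls. A *violation* is a call on which it uses an infeasible node.

We call it a **$(C,N,\delta)$-learner** if, on every instance and every adaptively chosen sequence of at most $T$ admissible contexts, it has regret at most $C$ and at most $N$ violations with probability at least $1-\delta$.

A *selector* observes $x_t$, chooses a child $u_t$, and passes $x_t$ to that child's learner. It cannot restart the learner or alter its feedback. An **opaque** selector then observes only the reward $y_t$ and the cost of $u_t$. A **transparent** selector also observes the leaf and all costs. A selector together with its children is again a learner.

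Throughout, $T\ge2$ and
$$\Lambda=\log\frac{T}{\rho\delta},\qquad \kappa=\frac{d+2}{2d+2}.$$
The symbol $c$ denotes a quantity polynomial in $d,S,1/r$. The symbol $c_*$ may depend arbitrarily on $d,S,r,\rho$. Both may change from line to line.

**Lemma 1 (Ridge Regression; [20, Theorem 2 and Lemma 11]).** *Suppose at most $T$ samples $(x_s,y_s)$ are collected adaptively, with $\|x_s\|\le1$ and $|y_s|\le B$ for some $B\ge1$. Suppose $y_s$ has conditional mean $\langle\vartheta,x_s\rangle$, where $\|\vartheta\|\le r$. Put*
$$b=2B\sqrt{d\log\tfrac{1+T}{\delta}},\qquad A=\Big(\frac b{2r}\Big)^2I+\sum_sx_sx_s^\top,\qquad\hat\vartheta=A^{-1}\sum_sy_sx_s,$$
*and call $b\|x\|_{A^{-1}}$ the width at $x$. With probability at least $1-\delta$, the error $|\langle\hat\vartheta-\vartheta,x\rangle|$ is at most the width, at all times and for all $x$. The squared widths of the samples, each measured just before it is added, always sum to at most $2db^2\log(1+T)$.*

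We use this with $B\le S$ and a union bound over all vectors. The widths of the samples then sum to at most $c\Lambda\sqrt T$, and at most $c\Lambda^2/a^2$ of them are $a$ or larger.

*Flat UCB* is the rule of [1] applied to whole paths. Among leaves whose cost lower bounds all meet the thresholds, it plays one with the largest reward upper bound. Its regret in a round is at most twice a width, and a violation requires a width of at least $\rho/2$. It is therefore a $(c\Lambda\sqrt T,\,c\Lambda^2/\rho^2,\,\delta)$-learner.

We now define our opaque selector, HC-UW ("upside weighting"). Let $\mathcal N$ be a finite set of instances that approximates every instance, vector by vector, to within $\min\{\rho/2,1/T\}$. We can take $\log|\mathcal N|\le c\Lambda$. For a parameter $\varepsilon\in(0,1]$, set
$$\beta=10\log|\mathcal N|+6+8\log(1/\delta)+4K(\varepsilon C+N),\qquad\gamma=\sqrt{KT/\beta}.$$
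Each round has four steps.

**1. Constraint Screening:** Keep a ridge estimate of each child's cost. If one has width at least $\rho$ at $x_t$, call that child, update its estimate, set $\sigma_t=0$ and end the round. Otherwise let $\mathcal F_t$ be the set of children whose estimated cost meets the threshold.

**2. Value Estimation:** Give each $f\in\mathcal N$ the weight
$$\exp\Big(-\tfrac15\sum_{s<t}\sigma_s\big(V^f_{u_s}(x_s)-y_s\big)^2\Big),$$
reading $V^f_u(x)$ as $0$ if $f$ has no feasible path. Let $\hat y_t(u)$ be the weighted average of $V^f_u(x_t)$.

**3. Confidence Set Construction:** Let $\Theta_t$ be the set of instances $\theta'$ for which $x_1,\dots,x_t$ are admissible and
$$\sum_{s<t}\sigma_s\big(V^{\theta'}_{u_s}(x_s)-\hat y_s(u_s)\big)^2\le\beta .$$
This set is compact, and the values are continuous on it. Define
$$U_t(u)=\max_{\theta'\in\Theta_t}V_u^{\theta'}(x_t),\qquad w_t(u)=\max\{\varepsilon,\;U_t(u)-\hat y_t(u)\}.$$

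**4. Action Selection:** Let $u^\circ$ maximize $\hat y_t$ over $\mathcal F_t$. The *candidates* are $u^\circ$ and all $u\in\mathcal F_t$ with $U_t(u)\ge\hat y_t(u^\circ)$.

- If some candidate has $w_t(u)>\varepsilon$, the round is *wide*. Call the candidate with the largest $w_t(u)$.
- Otherwise the round is *narrow*. Call each candidate $u\ne u^\circ$ with probability $p(u)=1/(K+\gamma g_u)$, where $g_u=\hat y_t(u^\circ)-\hat y_t(u)$. Call $u^\circ$ with the remaining probability.

Finally, set $w_t=w_t(u_t)$ and $\sigma_t=\varepsilon/w_t$. If $\mathcal F_t$ or $\Theta_t$ is empty, act arbitrarily and set $\sigma_t=0$.

## 3 Theoretical Results

The exponent $\kappa$ comes from the following geometric fact. It limits how often a context can lie beyond all earlier ones in some direction.

**Lemma 2 (Ladder Bound).** *Let $x_1,\dots,x_m$ and $\phi_1,\dots,\phi_m$ lie in the unit ball of $\mathbb R^d$, and let $\alpha>0$. Suppose $\langle\phi_i,x_i\rangle>2\alpha$ for all $i$, and $\langle\phi_i,x_j\rangle\le\alpha$ for all $j<i$. Then $m\le c_*\alpha^{-d/2}$.*

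*Proof.* Put $p_i=x_i/\|x_i\|_\infty$. Group the indices by a facet of $[-1,1]^d$ containing $p_i$, and by the number $s\in\{(2/3)^k:k\ge1\}$ with $s<\|x_i\|_\infty\le3s/2$.

For $j<i$ in one group, $\langle\phi_i,p_i\rangle>4\alpha/(3s)$ and $\langle\phi_i,p_j\rangle\le\alpha/s$. So $p_i$ is at distance at least $\eta=\alpha/(3s\sqrt d)$ from the convex hull of its predecessors. Since $\|x_i\|_\infty>2\alpha/\sqrt d$, we have $\eta<1$.

Work in the $(d-1)$-dimensional affine span of the facet, and consider the unit neighbourhood of the hull. Adding $p_i$ enlarges it by at least a cap of height $\eta$ of the unit ball around $p_i$. This cap has volume at least $\eta^{d/2}/c_*$, and the total volume is at most $4^{d-1}$. The group therefore has at most $c_*(s/\alpha)^{d/2}$ members. Summing over facets and over $s$ proves the lemma. ∎

**Theorem 1 (Regret Bound for an Opaque Selector).** *Let $H\ge2$ and $0\le C,N\le T$. If every child of the root runs a $(C,N,\delta)$-learner, then HC-UW yields a $(C',N',(K+4)\delta)$-learner with $N'=KN+c\Lambda^2/\rho^2$ and the following regret bounds.*

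*(a) For a suitable $\varepsilon$,*
$$C'=c_*\Big(T(C/T)^{\kappa}+\sqrt{T(\Lambda+N)}+\Lambda^2\Big).$$

*(b) For $\varepsilon=1$,*
$$C'=c\Big(\sqrt{T(C+N+\Lambda)}+\Lambda^2/\rho^2\Big).$$

*Proof.* Outside an event of probability $(K+1)\delta$, all children meet their guarantees and all cost intervals are valid. Then $\mathcal F_t$ is exactly the set of feasible children. There are at most $c\Lambda^2/\rho^2$ screening rounds, which gives $N'$.

For the other rounds, define
$$e_t=\hat y_t(u_t)-V_{u_t}(x_t),\qquad\zeta_t=V_{u_t}(x_t)-\mu_{\ell_t}(x_t),\qquad\xi_t=y_t-\mu_{\ell_t}(x_t).$$
We have $\sum_t(\zeta_t)_+\le KC$. Also, $\zeta_t<0$ only at a violation, so in at most $KN$ rounds. It remains to bound $\sum_t(V(x_t)-V_{u_t}(x_t))$.

**Step 1: The confidence sets are valid.** For $\sigma\le1$ and $|y|\le1$, the map $p\mapsto e^{-\sigma(p-y)^2/5}$ is concave on $[-\frac12,\frac12]$. Apply Jensen's inequality to the total weight in each round. This shows that the weighted square loss of the forecasts exceeds that of any $f\in\mathcal N$ by at most $5\log|\mathcal N|$.

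The element of $\mathcal N$ that approximates $\theta$ has the same feasible nodes at admissible contexts, and its values are within $1/T$ of the true ones. Hence, for every $t$,
$$\sum_{s\le t}\sigma_s(e_s^2+2e_s\zeta_s-2e_s\xi_s)\le5\log|\mathcal N|+3.$$
The noise $\xi_s$ is conditionally $1$-sub-Gaussian. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{s\le t}2\sigma_se_s\xi_s\le\tfrac12\sum_{s\le t}\sigma_se_s^2+4\log(1/\delta)\qquad\text{for all }t.$$

Suppose $\theta\in\Theta_s$ for all $s\le t$. Then $-e_s\le w_s$, so $-\sigma_se_s\le\varepsilon$. Thus $-\sigma_se_s\zeta_s$ is at most $\varepsilon\zeta_s$ when $\zeta_s\ge0$, and at most $1$ otherwise. Combining these bounds gives
$$\sum_{s\le t}\sigma_se_s^2\le\beta.\tag{1}$$
So $\theta\in\Theta_{t+1}$. By induction, (1) holds throughout and $U_t(u)\ge V_u(x_t)$ always.

**Step 2: Narrow rounds.** In these rounds $\sigma_t=1$. Write $e(u)=\hat y_t(u)-V_u(x_t)$. The conditional expectation of $V(x_t)-V_{u_t}(x_t)$ is
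$$\big(V(x_t)-\hat y_t(u^\circ)\big)+\sum_up(u)g_u+\sum_up(u)e(u).$$
The second term is at most $K/\gamma$. The third is at most $\frac1{2\gamma}+\frac\gamma2\sum_up(u)e(u)^2$.

Let $u^*$ be a best feasible child. If it is not a candidate, the first term is negative. Otherwise $1/p(u^*)\le K+\gamma g_{u^*}$, and the first term is
$$-e(u^*)-g_{u^*}\le\frac\gamma2p(u^*)e(u^*)^2+\frac{K}{2\gamma}.$$
The conditional expectation is therefore at most $2K/\gamma+\gamma\,\mathbb E_te_t^2$.

For adapted $X_t\in[0,1]$, we have $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$ and $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. So each of the inequalities
$$\sum X_t\le2\sum\mathbb E_tX_t+\log\tfrac1\delta,\qquad\sum\mathbb E_tX_t\le2\sum X_t+2\log\tfrac1\delta$$
holds with probability at least $1-\delta$. Apply the first to $(V(x_t)-V_{u_t}(x_t))_+$ and the second to $e_t^2$, both restricted to narrow rounds. By (1), these rounds contribute at most $9\sqrt{KT\beta}+\beta$.

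**Step 3: The regret of a wide round.** The called child has the largest $w_t(u)$ among the candidates, so $V(x_t)\le\hat y_t(u^\circ)+w_t$. It is itself a candidate, so $\hat y_t(u^\circ)\le\hat y_t(u_t)+w_t$. Therefore
$$V(x_t)-V_{u_t}(x_t)\le2w_t+e_t\le3w_t+\sigma_te_t^2/\varepsilon.$$
By (1), the last terms sum to at most $\beta/\varepsilon$.

**Step 4: Counting wide rounds.** Fix $a=2^i\varepsilon<1$ with $i\ge0$, and consider the rounds with $a<w_t\le2a$. They have $\sigma_t\ge\varepsilon/(2a)$. Put $k=\lceil128\beta/(\varepsilon a)\rceil$. By (1), at most $k$ of these rounds have $|e_t|\ge a/2$. Set those aside.

Partition the unit ball into at most $(5/\rho)^d$ cells of diameter at most $\rho$. Group the remaining rounds by the cell of $x_t$ and by a leaf $\ell$ attaining $V_{u_t}(x_t)$. Within a group, the called child $u$ is fixed and $V_u(x_s)=\langle\theta_\ell,x_s\rangle$.

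For a round $t$ in the group, let $\theta'\in\Theta_t$ attain $U_t(u)$ through the leaf $\ell'$. Put $\phi_t=\theta'_{\ell'}-\theta_\ell$. Then $\|\phi_t\|\le1$ and
$$\langle\phi_t,x_t\rangle=w_t+e_t>a/2.$$
Under $\theta'$, the path from $u$ to $\ell'$ is feasible at $x_t$ with margin $\rho$. It is therefore feasible on the whole cell. For earlier rounds $s$ in the group, this gives
$$\langle\phi_t,x_s\rangle\le V_u^{\theta'}(x_s)-V_u(x_s).$$
Both $\theta$ and $\theta'$ lie in $\Theta_t$, so the $\sigma_s$-weighted squares of the right side sum to at most $4\beta$. Hence at most $k$ earlier rounds in the group have $\langle\phi_t,x_s\rangle>a/4$.

Colour the group in time order with $k+1$ colours, giving $t$ a colour that none of those rounds has. Lemma 2 with $\alpha=a/4$ applies to each colour class. The scale $a$ thus contains at most $c_*ka^{-d/2}$ rounds, and their values $w_t$ sum to at most $c_*(\beta/\varepsilon)a^{-d/2}$. Summing over scales gives
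$$\sum_{t\text{ wide}}w_t\le c_*\beta\varepsilon^{-1-d/2}.$$

**Step 5: Tuning.** The total regret is at most
$$c\Lambda^2/\rho^2+KC+9\sqrt{KT\beta}+\beta+c_*\beta\varepsilon^{-1-d/2}.$$
When $\varepsilon=1$ there are no wide rounds, so the last term is absent. Since regret never exceeds $T$, this proves (b).

For (a), we may assume $\Lambda+N\le T$. Take
$$\varepsilon=\max\Big\{(C/T)^{1/(d+1)},\ \big((\Lambda+N)/T\big)^{1/(d+2)}\Big\}.$$
Then $\beta\le cT\varepsilon^{d+2}$, so every term involving $\beta$ is at most $c_*T\varepsilon^{1+d/2}$. Also $C\le T(C/T)^\kappa$. This proves (a). ∎

**Implication.** Violations add across levels, but the average regret $C/T$ is raised to the power $\kappa<1$. The next theorem shows that every opaque selector suffers this loss.

**Theorem 2 (Lower Bound with a Fixed, Known Lower Level).** *Let $K\ge3$, $H\ge2$, $\delta\le1/12$ and $c\Lambda^2\sqrt T\le C\le T/c$, where $c$ is large enough (read $c_*$ for $c$ in case (a)). In each case below there is a $(C,N,\delta)$-learner $\mathcal B$, valid even for radius $1/2$, with the following property. For every opaque selector whose children run $\mathcal B$, some instance of radius $r$ and some fixed sequence of admissible contexts force regret at least $R$ with probability at least $1/4$.*

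*(a) The problem is unconstrained and $N=0$. Then $R=T(C/T)^\kappa/c_*$.*

*(b) The problem is unconstrained, $N=0$ and $d\ge1+4\log T$. Then $R=\sqrt{rCT}/200$.*

*(c) All thresholds are zero, $\rho=rT^{-1/4}/16$ and $N\ge c\Lambda^2\sqrt T$. Then $R=\sqrt{rCT}/200$, for every $d\ge2$.*

*Proof.* The learner will run randomized tests and keep a default action until its estimated loss justifies a change. We arrange that the tests inform the learner and reveal nothing to the selector.

**Step 1: The contexts.** We choose $\eta\in(0,1/2]$ and put $\epsilon=r\eta/8$. Let $\Delta=\epsilon$ in cases (a) and (b), and $\Delta=r/2$ in case (c). Let $M=\lfloor\sqrt{\Delta T/C}\rfloor$, so that $M\le T^{1/4}$.

We need nonzero points $z_1,\dots,z_M$ in the unit ball of $\mathbb R^{d-1}$ such that, with $n_j=z_j/\|z_j\|$,
$$\langle n_j,z_j-z_i\rangle\ge2\eta\qquad\text{for all }i<j.\tag{2}$$

- In case (a), take spheres of radii $\frac12,\frac12+2\eta,\dots$ up to $1$, ordered outwards. On each sphere use a maximal $4\sqrt\eta$-separated set of directions. This gives at least $\eta^{-d/2}/c_*$ points satisfying (2). There are at least $M$ of them if $\eta$ is a small enough constant multiple of $(C/T)^{1/(d+1)}$.
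- In case (b), take $\eta=1/4$ and unit vectors with pairwise inner products at most $1/2$. Two random normalized sign vectors fail this with probability at most $e^{-(d-1)/8}\le M^{-2}$, so such a family exists.
- In case (c), take $\eta=T^{-1/4}/2$ and $z_j=(2j\eta,0,\dots,0)$.

In every case the hypotheses give $M\ge1$ and $\epsilon^{-2}=O(\sqrt T)$.

**Step 2: The learner.** The learner $\mathcal B$ has a fixed default leaf $\ell_0$. On a *test* call it plays a uniformly random leaf. It estimates every vector by Lemma 1, with radius $1/2$, from the test calls alone. The response for a vector is its observation divided by the probability of making that observation, or zero if it was not observed.

All estimates share one design matrix. A call is a test exactly when their common width exceeds $\epsilon/4$. The test schedule thus depends only on the contexts received. By Lemma 1 and the lower bound on $C$, there are at most $C/4$ tests.

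On any other call, $\mathcal B$ decides feasibility from its estimates and computes the charge
$$q=\max\Big\{0,\ \max_{\ell\ne\ell_0\text{ feasible}}\big(\hat\mu_\ell-\hat\mu_{\ell_0}+\epsilon/2\big)\Big\}.$$
It plays $\ell_0$ if that leaf is feasible and the charges so far, including this one, total at most $C/2$. Otherwise it switches permanently to flat UCB.

With probability at least $1-\delta/2$, all estimates used on non-test calls are accurate to $\epsilon/4<\rho$. Then feasibility is decided correctly, and $q$ bounds the regret of $\ell_0$. Flat UCB, run with failure probability $\delta/2$, adds regret at most $C/4$. Violations occur only in tests or under flat UCB. There are at most $N$ of them in case (c), and none in the other cases. So $\mathcal B$ is a $(C,N,\delta)$-learner.

**Step 3: The instances.** Use contexts $x=(1,z)/\sqrt2$, so that means are affine functions of $z$. Put $G_0\equiv-\epsilon$ and
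$$G_j(z)=\frac r8\big(\langle n_j,z-z_j\rangle+\eta\big),\qquad1\le j\le M.$$
Then $|G_j|\le r/4$ and $G_j(z_j)=\epsilon$. By (2), $G_j(z_i)\le-\epsilon$ for $i<j$.

Fix a child $u$ of the root and distinct leaves $\ell_0,\ell_1,\ell_2$ below it. Instance $j\in\{0,\dots,M\}$ is defined as follows.

- Every leaf outside the subtree of $u$ has mean $\Delta/2$, and $\ell_0$ has mean $0$.
- In cases (a) and (b), $\ell_1$ has mean $G_j$ and $\ell_2$ has mean $-G_j-r/2$.
- In case (c), $\ell_1$ has mean $\Delta$ and mean cost $-G_j$.
- All remaining reward and cost means are $-r/2$.

Each mean has intercept at most $5r/8$ in absolute value and slope at most $r/8$. Every parameter vector therefore has norm at most $r\sqrt{52}/8<r$.

Instance $0$ presents $z_1,\dots,z_M$ in consecutive blocks of length $\lfloor T/M\rfloor$. Instance $j\ge1$ presents the first $j$ of these blocks. Any remaining rounds repeat the last context. All these contexts are admissible.

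**Step 4: The tests reveal nothing.** Let $\mathcal B^\circ$ test as $\mathcal B$ does and play $\ell_0$ on every other call. Suppose $u$ runs $\mathcal B^\circ$.

The average of the leaf means below $u$ does not depend on $j$. A $\pm1$ variable is determined in law by its mean, so a test reward has the same law in every instance. The same is true of everything else the selector observes. Its view through the end of block $j$ therefore has the same law in instances $0$ and $j$. Let $Q_j$ be the number of non-test calls to $u$ in block $j$. This is a function of that view.

Now couple $\mathcal B$ with $\mathcal B^\circ$, and suppose the estimates are accurate. In instance $0$ all charges vanish, so the two learners always agree. In instance $j$ the charges vanish before block $j$ and are at most $2\Delta$ within it. So the learners agree through block $j$ whenever $Q_j\le m:=C/(4\Delta)$.

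**Step 5: The selector's dilemma.** Suppose $\mathbb P(Q_j\le m)\ge1/3$ for some $j$. In instance $j$, the optimal value at $z_j$ is $\Delta$. With probability at least $1/3-\delta$, every non-test round of block $j$ earns mean at most $\Delta/2$. Since $T/M\ge C\ge4$, the regret is then at least
$$\big(\lfloor T/M\rfloor-C/4\big)\frac\Delta2\ge\frac{\Delta T}{4M}.$$

Otherwise, Markov's inequality shows that with probability at least $1/3$, at least $M/2$ blocks have $Q_j>m$. In instance $0$, each play of $\ell_0$ loses $\Delta/2$. With probability at least $1/3-\delta$, the regret is then at least $MC/16$.

Both bounds are at least $\sqrt{\Delta CT}/32$. Substituting $\Delta$ proves the three cases. ∎

**Remarks:**

1) The selector may know the code of $\mathcal B$, and $\mathcal B$ is told nothing about the instance.

2) In cases (a) and (b), the learner's private information is its own coin flips. In case (c) it is the observed costs, and the proof holds even if the selector sees the leaves played.

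**Implication.** Taking $C=\tilde\Theta(\sqrt T)$ gives a lower level that is rate-optimal up to logarithms. Every opaque selector above it has regret $\Omega(T^{2/3})$ in the plane, and $\Omega(T^{3/4})$ in cases (b) and (c). The regrets of the two levels cannot simply be added.

To treat deeper trees, define a *modular design* as follows. It has triples $(C_h,N_h,\delta_h)$ for $h=1,\dots,H$, nondecreasing towards the root, with $\delta_1<1/4$. For each $h<H$, it has an opaque selector that turns *any* $(C_{h+1},N_{h+1},\delta_{h+1})$-learners at depth $h$ into a $(C_h,N_h,\delta_h)$-learner at depth $h-1$.

The bottom triple is $(c\Lambda^2\sqrt T,\,c\Lambda^2/\rho^2,\,1/T)$, with the constant of Theorem 2. This is the guarantee of flat UCB with logarithmic slack.

**Theorem 3 (Optimal Regret at Every Depth).** *Fix $K\ge3$, $H$ and $r$, and let $T\to\infty$.*

*(a) For fixed $d$ and $\rho$, and any thresholds, some modular design has*
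$$C_1=\tilde O\big(T^{1-\kappa^{H-1}/2}\big)$$
*and polylogarithmic $N_1$. Every modular design for the unconstrained problem has $C_1=\Omega(T^{1-\kappa^{H-1}/2})$.*

*(b) For polylogarithmic $d$ and $\rho\ge rT^{-1/4}/16$, some modular design has*
$$C_1=\tilde O\big(T^{1-2^{-H}}\big)$$
*and $N_1=\tilde O(\rho^{-2})$. In the settings of Theorem 2(b) and 2(c), every modular design has $C_1=\tilde\Omega(T^{1-2^{-H}})$.*

*Proof.* **Step 1: Upper bounds.** Use flat UCB at the bottom and HC-UW at every other level. Theorem 1 gives $\delta_h=(K+4)^{H-h}/T$ and $N_h=\tilde O(\rho^{-2})$. It also gives
$$C_h/T=\tilde O\big((C_{h+1}/T)^{\kappa'}\big),$$
where $\kappa'=\kappa$ in (a) and $\kappa'=1/2$ in (b). Iterate from $C_H/T=\tilde\Theta(T^{-1/2})$.

**Step 2: Lower bounds.** Fix $h<H$ and a subtree rooted at depth $h-1$. Apply Theorem 2 to it with $C=\min\{C_{h+1},T/c\}$ and $\delta=1/T$. The learner $\mathcal B$ meets the requirements of level $h+1$. Since $\delta_h<1/4$, we must have $C_h\ge R$. This is the reverse recursion, and iterating it proves the claims. ∎

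**Implication.** Each opaque level multiplies the distance of the regret exponent from $1$ by $\kappa$. Constraints with small margins make the planar problem as hard as the high-dimensional one.

Our last result locates the source of this loss. Call a learner *robust* if its regret bound also holds for contexts that are not admissible, where a round with no feasible leaf has zero regret. Flat UCB is robust, and so is every learner for the unconstrained problem.

**Theorem 4 (Composition with a Transparent Selector).** *Let $9\sqrt d\,r\le1/2$ and $\log(1/\delta')\ge c\Lambda$, where $c$ is large enough. Suppose the children run robust $(C,N,\delta')$-learners for radius $9\sqrt d\,r$. Then a transparent selector yields a robust $(C',N',\delta)$-learner for radius $r$, with*
$$C'=c\Lambda\big((2d)^HC+\sqrt T\big),\qquad N'=KN+c\Lambda^2/\rho^2.$$

*Proof.* The selector keeps ridge estimates of all vectors from all observations. It finds the leaf $\ell_t^+$ that flat UCB would play and calls the child above it. That child may play a different leaf $\ell_t$. Assume that all confidence intervals hold, which we arrange to fail with probability at most $\delta/3$.

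The bound on $N'$ follows as for flat UCB. Rounds with $\ell_t=\ell_t^+$ contribute regret at most $c\Lambda\sqrt T$. If no leaf passes the cost test, none is feasible and the round has zero regret. We charge each remaining round to the child's regret in a nearby instance.

**Step 1: Guarantees transfer from nearby instances.** Fix a child and an instance $\theta'$ of radius $9\sqrt d\,r$. Let $\Sigma_t$ be the sum, over all observations before round $t$, of the squared differences between their means under $\theta$ and $\theta'$.

For $D>0$, let $E$ be the event that at some round $t$ we have $\Sigma_t\le D$ while the child's regret through round $t$, *evaluated in $\theta'$*, exceeds $C$. Robustness gives $\mathbb P_{\theta'}(E)\le\delta'$.

Let $Z_t$ be the likelihood ratio of $\theta$ to $\theta'$ before round $t$. For $\pm1$ variables with means $\mu$ and $\mu'$, the ratio has second moment
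$$1+\frac{(\mu-\mu')^2}{1-\mu'^2}\le e^{2(\mu-\mu')^2}$$
under $\mu'$. Hence $Z_t^2e^{-2\Sigma_t}$ is a supermartingale under $\theta'$.

Stop at the first round that witnesses $E$. This round is identified before its observations arrive. The Cauchy–Schwarz inequality gives
$$\mathbb P_\theta(E)\le e^D\sqrt{\delta'}.\tag{3}$$

**Step 2: A few shifts represent optimism.** Start a new epoch whenever the determinant of some design matrix has more than doubled since the epoch began. There are at most $c\Lambda$ epochs. Within an epoch, each design matrix $A$ satisfies $\bar A\preceq A\preceq2\bar A$, where $\bar A$ is its initial value.

For each parameter vector, form $2d$ *shifts* from the columns of $\pm3b\sqrt d\,\bar A^{-1/2}$. Round them to a fixed lattice with Euclidean error at most $2r/\sqrt{1+T}$. This error has $\bar A$-norm at most $b$. Each shift $\nu$ then satisfies
$$\|\nu\|_{\bar A}\le4b\sqrt d,\qquad\|\nu\|\le8\sqrt d\,r.$$
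For every $x$, some shift has $\langle\nu,x\rangle\ge2b\|x\|_{\bar A^{-1}}$, which is at least twice the current width. Likewise, some shift has $\langle\nu,x\rangle\le-2b\|x\|_{\bar A^{-1}}$.

For an epoch and a leaf $\ell$, shift $\theta_\ell$ and the $H-1$ cost vectors on its path below the first level. This gives $(2d)^H$ instances of radius $9\sqrt d\,r$. Each satisfies $\Sigma_t\le D:=32Hdb^2$ throughout the epoch.

All these instances belong to a deterministic set of size at most $e^{c\Lambda}$, and $D\le c\Lambda$. By (3) and the assumption on $\delta'$, with probability at least $1-\delta/3$ none of the corresponding events $E$ occurs.

**Step 3: Charging.** Consider a round with $\ell_t\ne\ell_t^+$. The mean of $\ell_t^+$ is at least $V(x_t)$ minus twice its width. Each cost on its path exceeds its threshold by at most twice its width.

In one of the shifted instances for $\ell_t^+$, this leaf is therefore feasible below the child and has mean at least $V(x_t)$. The mean of $\ell_t$ is unchanged. So the true regret of the round is at most the child's regret in that instance.

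Each shifted instance receives total charge at most $C$, since its event $E$ does not occur. There are at most $c\Lambda(2d)^H$ such instances, which proves the theorem. ∎

**Implication.** Every such low-regret learner must track the upper confidence bounds, whatever its design. Iterating Theorem 4 gives $\tilde O(\sqrt T)$ regret at every fixed depth, for $r\le\frac12(9\sqrt d)^{1-H}$.

For $r\le1/(18\sqrt d)$, the learner $\mathcal B$ of Theorem 2(a), run with failure probability $\delta'$, satisfies the hypotheses of Theorem 4. The same lower level thus permits $\tilde O(\sqrt T)$ regret when its play is visible and forces $\Omega(T^{1-\kappa/2})$ when it is hidden.

## 4 Conclusions

We determined how regret guarantees compose in linear hierarchical constrained bandits. An opaque level raises the average regret to the power $(d+2)/(2d+2)$. In logarithmic dimension, or with small constraint margins, the power is $1/2$. A transparent level preserves the exponent. Interchangeable components should therefore report their actions and observed costs upwards.

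The lower bounds concern designs that must accept any certified component; a jointly designed system such as flat UCB has $\tilde O(\sqrt T)$ regret. HC-UW needs to know the children's guarantees and is not computationally efficient. Theorem 4 needs the children to be certified on a larger parameter ball. Open questions include an efficient selector with the optimal exponent, the exponent for independent contexts in fixed dimension, and the rates at intermediate margins.
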